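# Exactly Truthful Superimposable Mechanisms for Large-Scale Network Utility Maximization: A Sharp One-Round Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanism for network utility maximization (NUM) is *superimposable* if it adds payments to a deployed algorithm and leaves the algorithm untouched. Shadow-price payments have this property but are only approximately truthful. The Groves team payments are exactly truthful but run a deficit quadratic in the number $I$ of agents. We determine how much the agents must be asked, in one round after the algorithm has reached the optimum, to remove both defects. Each agent reports on its own bundle and answers some *probes*, each of which reveals its utility around one point.

Suppose that bundles have $d$ coordinates, utilities are strongly concave with Lipschitz Hessians, and the network is large, congested and responsive to prices. Then $d+1$ probes per agent give deterministic payments that are exactly ex post incentive compatible, individually rational, and within $O(1/I)$ of the shadow-price payments. There is no deficit, and the total surplus is $O(1)$.

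The number $d+1$ is optimal for deterministic one-round mechanisms that see only the algorithm's output. With $d$ resources and utilities in a $C^3$-neighborhood of a quadratic, every anonymous, truthful and individually rational mechanism of this kind with at most $d$ probes per agent has worst-case deficit $\Omega(I^2)$. Without anonymity, its payments still cannot converge uniformly to the shadow-price payments. The obstruction is topological.

## I. Introduction

### A. Motivations

Large networks allocate bandwidth, storage and computing power through distributed algorithms that solve a NUM problem [2]. Strategic agents can manipulate these algorithms. The Vickrey–Clarke–Groves (VCG) Mechanism [3]–[5] removes the incentive to do so, but it needs the optimum of one further problem for each agent.

Zhang and Vasal [1] observed that an operator is unlikely to rebuild a working protocol for the sake of incentives. They asked for a *superimposable* mechanism: a simple payment rule that can be placed on top of any optimal algorithm. They considered two such rules.

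- The Groves team rule pays each agent the reported utility of all the others. It is exactly truthful, but its deficit is of order $I^2$.
- Their own rule charges shadow prices. It balances the budget, but it is truthful only in the limit. For finite $I$ they give an $O(1/I^2)$ bound on the gain from misreporting.

This leaves the main question open for finite networks. Can a superimposable mechanism be exactly truthful, individually rational and free of deficit? If so, what must it learn beyond the algorithm's output?

### B. Solution Approach

A truthful payment for agent $i$ equals a term $H_i$ minus the total utility of the others, where $H_i$ does not depend on agent $i$'s type. To control the budget, $H_i$ should be close to the optimal welfare without $i$. The output shows where to look for that optimum, since one agent moves the solution only slightly. However, agent $i$ influences the output, and hence also any estimate centered at the output.

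We separate *defining* $H_i$ from *evaluating* it. We cover the bundle space by $d+1$ shifted grids and fix a sample point in each cube. We define $H_i$ as a minimum over local models built at these fixed points. The output serves only to select the $d+1$ sample points about which each agent is asked. If agent $i$ obeys the algorithm, the selected models attain the minimum. If it deviates, the minimum is taken over a subset and can only rise.

For the converse, we show that a designer with fewer probes must somewhere switch between sample points with no overlap. At such a place, truthfulness forces $H_i$ to ignore a constant increase in another agent's utility. Brouwer's theorem produces the place.

### C. Contributions

All mechanisms below are deterministic and use one round of questions after an algorithm that reaches the optimum.

- *Exact Superimposability.* For smooth, strongly concave utilities in large thick networks (Assumption 1 and Definition 1), $d+1$ probes per agent give efficiency, exact incentive compatibility, individual rationality and no deficit (Theorem 1). For rate control on fixed routes, each flow sends seven numbers, whatever the topology. With the other parameters fixed, all payments are computed in $O(I)$ operations.
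- *A Sharp Threshold.* On a simple network with a rich utility domain, the least worst-case deficit of anonymous, truthful and individually rational mechanisms is $\Theta(I^2)$ with $0,1,\dots,d$ probes. For large $I$ it is zero with $d+1$ probes (Corollary 1).
- *Non-Anonymous Mechanisms.* On that network, truthful payments can converge uniformly to the shadow-price payments only if every agent is sometimes sent at least $d+1$ probes (Theorem 2).
- *Output-Only Payments.* On a continuum of quadratic utilities, every rule that uses the output alone leaves a gain of $\Omega(1/I^2)$ from misreporting (Proposition 1).

Section II discusses related work and Section III gives the model. Section IV constructs the mechanism, Section V proves the lower bound, and Section VI concludes.

## II. Literature Review

Approximate truthfulness of price mechanisms in large markets goes back to Roberts and Postlewaite [6]; see also [7]. Zhang and Vasal [1] brought this idea to NUM and introduced superimposability. Other mechanisms for divisible resources shorten messages by changing the allocation procedure, through scalar bids [8] or quantization [9]. Our payments return revenue in the spirit of Bailey [10] and Cavallo [11].

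The closest work concerns faithful distributed implementation [12], [13]. Our incentive argument verifies the indirect Groves condition of those papers. The VCG implementation in [13] reruns dual decomposition without each agent, and Ausubel's auction [14] runs parallel price processes. A recent distributed framework [15] still offers shadow pricing and VCG as two separate options. Single-call mechanisms [16], [17] avoid repeated runs, but they randomly alter the algorithm's input and are truthful in expectation. The communication overhead of payments is studied in [18], [19] for other allocation problems.

Making a statistic insensitive to one bidder by rounding is the idea behind the randomized consensus estimates of Goldberg and Hartline [20]. Covers by $d+1$ shifted grids are classical in dimension theory [21]. The same number, with a Sperner-type lower bound, appears in list-replicable estimation [22]. Our Lemma 4 is a variant of these covering facts. What is new here is the mechanism, together with the reduction from exact incentive compatibility to a covering problem.

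## III. System Model and Problem Formulation

### A. System Model

There are $I\ge2$ agents and $N$ resources. Agent $i$ receives a bundle $x_i\in X=[0,1]^d$ and places the load $A_ix_i$ on the resources. The matrices $A_i$ are public and nonnegative, with operator norm at most one. The capacity vector $C\ge0$ satisfies $|C|\le BI$, where $|\cdot|$ is the Euclidean norm.

The case $d=N$, $A_i=\mathrm{Id}$ is the network of [1] with linear influence functions. The case $d=1$ is rate control on fixed routes. Unlike [1], we allow infinitely many types.

Agent $i$ has a private utility $U_i$. Its payoff is $U_i(x_i)-h_i$, where $h_i$ is its payment.

**Assumption 1 (Utilities).** Each $U_i$ satisfies $U_i(0)=0$, $U_i\le B$ and $\nabla^2U_i\preceq-\mu\,\mathrm{Id}$ on $X$, and $\nabla^2U_i$ is $M$-Lipschitz. The positive constants $B,\mu,M$ are known.

The NUM Problem is
$$
W=\max\Big\{\sum_iU_i(x_i):\ x_i\in X,\ \sum_iA_ix_i\le C\Big\}.
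$$
For a price vector $q\ge0$, let
$$
V_i(q)=\max_{x\in X}\,[U_i(x)-q\cdot A_ix],\qquad L(q)=q\cdot C+\sum_iV_i(q).
$$
The maximizer $x_i(q)$ is $(1/\mu)$-Lipschitz in $q$, and $\nabla V_i(q)=-A_ix_i(q)$. An optimal primal-dual pair $(x^o,\lambda^o)$ satisfies $x_i^o=x_i(\lambda^o)$ and $W=L(\lambda^o)=\min_{q\ge0}L(q)$.

**Definition 1 (Thickness).** Fix a known $\sigma>0$. A utility profile is *$\sigma$-thick* if $\lambda^o\cdot C\ge\sigma I$ and
$$
L(q)\ge W+\sigma I|q-\lambda^o|^2\qquad\text{for all }q\ge0\text{ with }|q-\lambda^o|\le\sigma .
$$

The first condition says that the network is congested. The second says that aggregate demand responds to prices. Individual agents may lie on the boundary of $X$, and some resources may be slack.

**Assumption 2 (The Algorithm).** The deployed algorithm is a black box whose output $(x,\lambda)$ the designer observes. The allocation $x$ is feasible whatever the agents do. If all agents obey the algorithm, the output is $(x^o,\lambda^o)$.

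### B. Problem Formulation

A *probe* is a tariff: a lower semicontinuous convex function $\tau:X\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. Agent $j$'s truthful answer consists of the unique maximizer $z$ of $U_j-\tau$, called the *landing point*, and the germ of $U_j$ at $z$. Thus utilities that coincide near $z$ give the same answer. Probes include value queries, demand queries and derivative queries of every order, as with local oracles in convex optimization [23].

**Definition 2 ($K$-Probe Mechanism).** After seeing $(x,\lambda)$, the designer sends each agent at most $K$ probes, all at once. Each agent $j$ replies directly to the designer with its answers and with the germ of $U_j$ at its own bundle $x_j$. The allocation remains $x$. Payments are functions of the output and the replies.

The rules are deterministic but otherwise arbitrary, and need not be continuous. An *obedient* agent follows the algorithm and replies truthfully. Every such mechanism leaves the algorithm unmodified and is efficient under obedience. We seek three further properties at a profile.

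- *Incentive Compatibility (IC):* If the others are obedient, no agent gains from any deviation in the algorithm or in its replies.
- *Individual Rationality (IR):* Under obedience, all payoffs are nonnegative.
- *Budget Balance (BB):* Under obedience, $\sum_ih_i\ge0$.

Suppose IC holds throughout a product domain. Then truth-telling is a dominant strategy in the game in which each agent chooses a utility from its domain and acts as if it were its own.

When all $A_i$ are equal, we call a mechanism *anonymous* if agents with the same bundle receive the same probes, and pay the same amount when their replies also agree.

### C. Two Benchmarks

The Groves team payment $h_i=-\sum_{j\ne i}U_j(x_j)$ needs no probes. It is anonymous, IC and IR, and its deficit is $(I-1)W\le BI^2$.

The budget-balanced shadow-price payment of [1] is
$$
h_i^{\rm SP}=\lambda\cdot(A_ix_i-C/I).
$$
These payments sum to zero at the optimum, by complementary slackness. On a continuum of types, no rule using the same information can improve on the order $1/I^2$ given in [1].

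**Proposition 1.** *Let $N=d=1$, $A_i=1$, $C=I/2$ and $I\ge3$. Let utilities range over $\theta x-\gamma x^2/2$ with $\theta\in[2,4]$ and $\gamma\in\{1,2\}$. Under any payment rule that depends only on $(x,\lambda)$, some agent at some profile gains at least $1/(32(I-1))^2$ by misreporting.*

The proof is in Appendix A.

## IV. Exactly Truthful Superimposable Mechanism Design

In this section $I\ge I_0$, where $I_0$ depends only on $d,N,B,\mu,M,\sigma$. Put $\ell=\sqrt d+B$ and
$$
\kappa_0=1+\frac{\ell^2}{4\sigma},\qquad
\kappa_1=1+\frac N{2\mu}+\ell\sqrt N,\qquad
\kappa_2=\frac\ell\sigma+\sqrt{\frac{\kappa_1+1}\sigma}.
$$

### A. Local Models at Fixed Points

Let $w=3(\kappa_2/\mu+1)/I$ and $\rho=4(d+1)w$. For $k=0,\dots,d$, grid $k$ consists of the cubes
$$
\rho z+4kw\mathbf 1+[0,\rho)^d,\qquad z\in\mathbb Z^d .
$$
Every point lies in exactly $d+1$ cubes. The *depth* of a point in a cube is its distance to the cube's complement.

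For each cube $Q$ that meets $X$, fix a public sample point $y_Q\in Q\cap X$. Let $T_{j,Q}$ be the second-order Taylor polynomial of $U_j$ at $y_Q$, and consider
$$
m_{j,Q}(q)=\max_{x\in X}\,[T_{j,Q}(x)-q\cdot A_jx]. \tag{1}
$$
Call $Q$ *valid for $(j,q)$* if the unique maximizer in (1) has depth at least $w$ in $Q$. Both validity and $m_{j,Q}(q)$ are determined by the single probe at $y_Q$. Define
$$
\tilde V_j(q)=\min\{m_{j,Q}(q):\ Q\text{ is valid for }(j,q)\}. \tag{2}
$$

**Lemma 1.** *Under Assumption 1, for all $j$ and $q$ a valid cube exists and $|\tilde V_j(q)-V_j(q)|\le I^{-2}$. Every valid cube contains all points at distance less than $w/2$ from $x_j(q)$.*

Next let $\Gamma=I^{-1}\mathbb Z_{\ge0}^N$, and define
$$
H_i=\min_{q\in\Gamma}\Big[\big(1-\tfrac1I\big)\,q\cdot C+\sum_{j\ne i}\tilde V_j(q)\Big]. \tag{3}
$$
This number depends only on the utilities of the agents other than $i$. The factor $1-1/I$ returns a share of the revenue to agent $i$.

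**Lemma 2.** *At a $\sigma$-thick profile satisfying Assumption 1, the minimum in (3) is attained at some $q$ with $|q-\lambda^o|\le\kappa_2/I$. Moreover,*
$$
-\frac{\kappa_0}I\le H_i-\Big(W-V_i(\lambda^o)-\frac{\lambda^o\cdot C}I\Big)\le\frac{\kappa_1}I. \tag{4}
$$

Both lemmas are proved in Appendix B.

### B. The Shifted-Grid Mechanism

**Mechanism 1 (Shifted-Grid Mechanism).** Let $(x,\lambda)$ be the algorithm's output.

- **Message space:** Agent $j$ reports $u_j=U_j(x_j)$. For each of the $d+1$ cubes $Q$ containing $x_j$, it also reports the value, gradient and Hessian of $U_j$ at $y_Q$. A reported model whose Hessian is not negative definite is discarded.
- **Outcome functions:** Let $\hat V_j(q)$ be the minimum in (2), taken only over agent $j$'s reported models. Let $\hat H_i$ be the minimum in (3), with $\hat V_j$ in place of $\tilde V_j$, taken only over $q\in\Gamma$ with $|q-\lambda|\le(\kappa_2+1)/I$. Empty minima equal $+\infty$. Agent $i$ keeps $x_i$ and pays
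$$
h_i=\min\Big\{B,\ \hat H_i+\frac{\kappa_0}I-\sum_{j\ne i}u_j\Big\}. \tag{5}
$$

This is a $(d+1)$-probe mechanism. It is anonymous when the $A_i$ are equal.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $I\ge I_0$. At every $\sigma$-thick profile, the Shifted-Grid Mechanism satisfies IC, IR and BB exactly. With $\kappa=\kappa_0+\kappa_1$, its payments under obedience satisfy*
$$
0\le h_i-h_i^{\rm SP}\le\frac\kappa I,\qquad 0\le\sum_ih_i\le\kappa. \tag{6}
$$
*For fixed $d,N,B,\mu,\sigma$, all payments are computed with $O(I)$ arithmetic operations.*

*Proof.* Suppose all agents other than $i$ are obedient. Their replies are true, and the mechanism only restricts the ranges of the minima in (2) and (3). Therefore
$$
\hat H_i\ge H_i\quad\text{whatever agent }i\text{ does.} \tag{7}
$$

Suppose agent $i$ is also obedient. The minimizer $q$ of Lemma 2 is then among the prices searched, and
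$$
|x_j(q)-x_j^o|\le\frac{\kappa_2}{\mu I}<\frac w2\qquad\text{for all }j.
$$
By Lemma 1, every cube valid for $(j,q)$ contains $x_j^o$, so its model was reported. Hence $\hat V_j(q)=\tilde V_j(q)$ for all $j$, and $\hat H_i=H_i$.

Put $P_i=W-H_i-\kappa_0/I$. By (4), thickness and $V_i\ge0$,
$$
P_i\ge V_i(\lambda^o)+\frac{\lambda^o\cdot C}I-\frac\kappa I\ge\sigma-\frac\kappa I\ge0 .
$$
Under obedience, the second entry in (5) equals $U_i(x_i^o)-P_i$, which is at most $B$. So this is the payment, and the payoff is $P_i$. This proves IR.

Since $U_i(x_i^o)-V_i(\lambda^o)=\lambda^o\cdot A_ix_i^o$, inequality (4) gives the first part of (6). Summing over $i$ gives the second part, and hence BB.

Now let agent $i$ deviate, with resulting allocation $x$. If it pays $B$, its payoff is at most $0\le P_i$. Otherwise, feasibility of $x$ and (7) bound its payoff by
$$
\sum_jU_j(x_j)-\hat H_i-\frac{\kappa_0}I\le W-H_i-\frac{\kappa_0}I=P_i .
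$$
This proves IC.

Finally, at most $(2\kappa_2+3)^N$ prices are searched. At each price, $\hat V_j$ requires $d+1$ quadratic programs on $[0,1]^d$, each solvable exactly by enumerating faces. Prefix and suffix sums then give all $I$ sums over $j\ne i$ in linear time. ∎

The construction tolerates early termination. Suppose an obedient run returns a feasible $x$ with $|x_j-x_j^o|\le1/I$ for all $j$ and $|\lambda-\lambda^o|\le1/I$. The minimizer $q$ is still searched, and $|x_j(q)-x_j|\le w/3$, so again $\hat H_i=H_i$. The gain from any deviation is then at most the algorithm's own optimality gap $W-\sum_jU_j(x_j)$.

## V. Necessity of $d+1$ Probes

### A. The Test Network

Let $d=N$, $A_i=\mathrm{Id}$ and $C=(I/2)\mathbf 1$. For $g\in C^3(X)$, let $\|g\|$ be the largest supremum norm among $g$ and its derivatives of orders one to three, using operator norms. Each agent's utility ranges over
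$$
\mathcal D=\{U_*+g:\ g(0)=0,\ \|g\|\le1/100\},\qquad U_*(x)=2\,\mathbf 1\cdot x-\tfrac12|x|^2 .
$$
These utilities are increasing. They satisfy Assumption 1 with $\mu=0.99$, $M=1$ and $B=2N$.

Every profile in $\mathcal D^I$ is $\frac15$-thick. To see this, put $x_*=\frac12\mathbf 1$ and $\lambda_*=\frac32\mathbf 1$. For $|q-\lambda_*|\le1/4$, each demand is interior and solves $x=x_*+\lambda_*-q+\nabla g(x)$. Hence $\nabla^2L\succeq0.99\,I\cdot\mathrm{Id}$ on this ball, and $|\nabla L(\lambda_*)|\le I/100$. It follows that $|\lambda^o-\lambda_*|\le1/99$, and both conditions of Definition 1 hold. Theorem 1 therefore applies on all of $\mathcal D^I$.

**Theorem 2.** *For each $N$ there is $c>0$ such that the following holds for all $I\ge2$. Consider a mechanism as in Definition 2 that is IC on $\mathcal D^I$ in the test network.*

1. *If some agent never receives more than $N$ probes, then $|h_i-h_i^{\rm SP}|\ge c/2$ for some agent $i$ at some profile.*
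2. *If the mechanism is anonymous and IR, and no agent ever receives more than $N$ probes, then at some profile*
$$
\sum_ih_i\le2NI-c\lfloor I^2/4\rfloor .
$$

Combining Theorems 1 and 2 with the Groves team payment gives the threshold.

**Corollary 1.** *Fix $N$, and let $I$ be large. In the test network, the least worst-case deficit of an anonymous, IC and IR $K$-probe mechanism is $\Theta(I^2)$ for $0\le K\le N$. It is zero for $K\ge N+1$.*

### B. Proof of the Lower Bound

We start with Holmström's characterization [24], whose proof is short in this setting.

**Lemma 3.** *For a mechanism that is IC on $\mathcal D^I$, the quantity $H=h_1+\sum_{j\ne1}U_j(x_j^o)$ does not depend on $U_1$.*

*Proof.* Fix the other utilities, and give agent 1 the utility $(1-t)U_1+tU_1'$ for $t\in[0,1]$. Both its payoff and the optimal welfare satisfy
$$
f(t')\ge f(t)+(t'-t)\,(U_1'-U_1)(x_1^o(t))\qquad\text{for all }t,t'.
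$$
For the payoff this follows from IC, and for the welfare from optimality. The two functions are convex with a common bounded selection of subgradients, so their difference is constant. Welfare minus payoff is $H$. ∎

The topological ingredient is the following.

**Lemma 4.** *Triangulate $[-R,R]^N$. To each vertex $v$ assign a set $\Lambda(v)\subset\mathbb R^N$ of at most $N$ points, all within distance $R/2$ of $v$. Then some $N$-simplex has no point common to the sets of all its vertices.*

*Proof.* Suppose otherwise. For each simplex of any dimension, choose a point common to the sets of its vertices, and let $G$ map the simplex's barycenter to that point. Extend $G$ affinely over the barycentric subdivision. Then $G$ is continuous, and $|G(u)-u|\le R/2$ everywhere.

For each $\zeta\in[-R/2,R/2]^N$, the map $u\mapsto\zeta+u-G(u)$ sends $[-R,R]^N$ to itself. By Brouwer's theorem it has a fixed point, so $\zeta$ lies in the image of $G$.

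However, each simplex of the subdivision comes from a chain of faces that share a vertex $v$. Its image lies in the convex hull of $\Lambda(v)$, which has dimension at most $N-1$. The image of $G$ therefore has measure zero, a contradiction. ∎

Split the agents into $\mathcal A=\{1,\dots,b\}$, where $b=\lceil I/2\rceil$, and the set $\mathcal J$ of the remaining $m=I-b$ agents. The next lemma is the main step.

**Lemma 5.** *There is $c=c(N)>0$ with the following property. Let a mechanism be IC on $\mathcal D^I$. Let $\mathcal T\subseteq\mathcal J$ be a nonempty set whose members receive the same probes, at most $N$ in number, whenever they all have the same bundle. Then there are profiles $U,U'\in\mathcal D^I$ with the same output, in which all members of $\mathcal A$ have one common utility, such that*
$$
h_1(U')=h_1(U)-c|\mathcal T|.
$$

The proof is in Appendix C.

*Proof of Theorem 2.* For part 1, relabel the agents so that agent $I$ never receives more than $N$ probes, and take $\mathcal T=\{I\}$. The two profiles have the same output, and hence the same $h_1^{\rm SP}$. Their values of $h_1$ differ by $c$.

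For part 2, anonymity allows $\mathcal T=\mathcal J$. By IR, no payment at any profile exceeds $2N$. At $U'$, anonymity makes each member of $\mathcal A$ pay $h_1(U')\le2N-cm$. The total payment is thus at most $2NI-cbm$, and $bm=\lfloor I^2/4\rfloor$. ∎

## VI. Conclusion

In large thick networks with smooth, strongly concave utilities, exact truthfulness can be added to any optimal NUM algorithm without a deficit. One round of $d+1$ probes suffices, and it changes each shadow-price payment by $O(1/I)$. In the test network, one probe fewer forces anonymous, truthful and individually rational mechanisms into a deficit of the same order as that of the Groves team rule.

The lower bound concerns deterministic one-round mechanisms and a rich utility domain. It does not cover randomized or adaptive questioning, access to a particular algorithm's transcript, or finite type sets. For non-anonymous mechanisms we proved a gap in payments, and the least deficit remains open. It is also open whether the exponential dependence of the computation on $N$ and $d$ can be removed while keeping $d+1$ probes.

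## Appendix A: Proof of Proposition 1

We sum incentive constraints around a cycle, as in [25]. Let $(s,\lambda)$ denote the output with price $\lambda$ in which agent 1 receives $s$ and every other agent receives $(I/2-s)/(I-1)$.

Starting at $(1/4,2)$, trace a parallelogram in the $(s,\lambda)$-plane whose sides have horizontal length $1/4$. Move right with slope $2/(I-1)$, right with slope $1/(I-1)$, left with slope $2/(I-1)$, and left with slope $1/(I-1)$. With $J=32(I-1)$, we have $\oint\lambda\,ds=2/J$. Divide the path into $J$ steps of horizontal length $1/J$.

Consider a step from $(s,\lambda)$ to $(s',\lambda')$ with slope $\gamma/(I-1)$. Give all other agents curvature $\gamma$ and $\theta=\lambda+\gamma(I/2-s)/(I-1)$. Give agent 1 curvature 1 and $\theta=\lambda+s$. The truthful output is $(s,\lambda)$. By acting as if $\theta=\lambda'+s'$, agent 1 obtains $(s',\lambda')$. All these values of $\theta$ lie in $[2,4]$.

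Since the slope is at most one, this misreport changes agent 1's utility by
$$
\lambda(s'-s)-\tfrac12(s'-s)^2\ge\int_{\rm step}\lambda\,ds-J^{-2}.
$$
Changes in payment cancel around the cycle. The $J$ gains therefore sum to at least $2/J-1/J=1/J$, so one of them is at least $J^{-2}$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* In each coordinate, the walls of the $d+1$ grids lie at distinct multiples of $4w$. Each coordinate of a point is therefore closer than $2w$ to the walls of at most one grid. There are $d$ coordinates and $d+1$ grids, so every point has depth at least $2w$ in some cube.

Both $\rho$ and $w$ are of order $1/I$. For $I\ge I_0$, Taylor's theorem gives, on $Q\cap X$,
$$
|\nabla T_{j,Q}-\nabla U_j|\le\frac{Md\rho^2}2\le\frac{\mu w}2,\qquad
|T_{j,Q}-U_j|\le\frac{Md^{3/2}\rho^3}6\le I^{-2}. \tag{8}
$$

Let $x=x_j(q)$, and let $z$ be the maximizer in (1). Strong concavity and the two first-order optimality conditions give
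$$
\mu|x-z|^2\le(\nabla U_j(z)-\nabla U_j(x))\cdot(x-z)\le(\nabla U_j(z)-\nabla T_{j,Q}(z))\cdot(x-z).
$$
The same holds with the roles of $(U_j,x)$ and $(T_{j,Q},z)$ exchanged. By (8), $|x-z|\le w/2$ whenever either point lies in $Q$.

A cube in which $x$ has depth at least $2w$ is therefore valid. Conversely, $x$ has depth at least $w/2$ in every valid cube, which is the last claim of the lemma. For a valid cube both maximizers lie in $Q\cap X$, so (8) gives $|m_{j,Q}(q)-V_j(q)|\le I^{-2}$. ∎

*Proof of Lemma 2.* Let $F(q)=L(q)-V_i(q)-q\cdot C/I$, and let $\tilde F$ be the objective in (3). By Lemma 1, $|\tilde F-F|\le1/I$. The function $L-F$ is $\ell$-Lipschitz, and $F(\lambda^o)$ is the expression in parentheses in (4).

Round each coordinate of $\lambda^o$ down to obtain $q_0\in\Gamma$. The gradient $\nabla L(\lambda^o)$ vanishes in the coordinates where $\lambda^o$ is positive, and $q_0$ agrees with $\lambda^o$ in the others. Since $\nabla L$ is $(I/\mu)$-Lipschitz and $|q_0-\lambda^o|\le\sqrt N/I$, we have $L(q_0)\le W+N/(2\mu I)$. Hence
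$$
\tilde F(q_0)-F(\lambda^o)\le\kappa_1/I. \tag{9}
$$

Now take any $q\ge0$ and put $s=|q-\lambda^o|$. If $s\ge\sigma$, thickness and convexity give $L(q)-W\ge\sigma^2Is$. Then, for $I\ge I_0$,
$$
\tilde F(q)-F(\lambda^o)\ge(\sigma^2I-\ell)s-1/I>\kappa_1/I .
$$
If $s\le\sigma$, then
$$
\tilde F(q)-F(\lambda^o)\ge\sigma Is^2-\ell s-1/I .
$$
The right side is always at least $-\kappa_0/I$, and it exceeds $\kappa_1/I$ when $s>\kappa_2/I$. Together with (9), this proves both claims. ∎

## Appendix C: Proof of Lemma 5

Let $e$ be the first unit vector, and set
$$
R=\frac1{1000N},\qquad\eta=\frac R{16(N+2)I}.
$$
Write $U^\theta(x)=U_*(x)+\theta\cdot x$, so that $\nabla U^\theta(x)=\lambda_*+x_*+\theta-x$. Every $\theta$ used below has $|\theta|\le3\sqrt NR$, and hence $\|U^\theta-U_*\|\le0.003$.

In this network, a pair $(x,\lambda)$ with $\lambda\ge0$ is the output whenever the bundles sum to $C$ and every agent's utility gradient at its bundle equals $\lambda$.

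**Step 1: A family of outputs.** Take the standard Kuhn triangulation of a fine cubical grid on $[-R,R]^N$, with simplices of diameter at most $\delta\le\eta/8$. Step 3 requires $\delta$ to be small in terms of $\eta$ and $N$ only, and we fix such a $\delta$ now.

Color each vertex by the sum of its integer grid coordinates modulo $N+1$. This gives colors $k(v)\in\{1,\dots,N+1\}$ that are distinct within each simplex. For each vertex choose an offset
$$
s_v\in[k(v)\eta,\ (k(v)+\tfrac14)\eta].
$$
Let $o(v)$ be the output with price $\lambda_v=\lambda_*+v+s_ve$ and bundles
$$
\begin{aligned}
x_j&=y_v:=x_*-v-s_ve &&(j\in\mathcal J),\\
x_j&=z_v:=x_*+\tfrac mbv-s_ve &&(j\in\mathcal A\setminus\{1\}),\\
x_1&=x_*+\tfrac mbv+(I-1)s_ve .
\end{aligned}
$$
These bundles are interior and sum to $C$. With $\theta_v=(I/b)v+Is_ve$, we have
$$
\nabla U_*(y_v)=\nabla U^{(I/b)v}(z_v)=\nabla U^{\theta_v}(x_1)=\lambda_v. \tag{10}
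$$

Let $Z(v)$ be the set of landing points, for the utility $U_*$, of the probes sent to $\mathcal T$ at $o(v)$. It has at most $N$ points. We can choose the offsets so that
$$
y_{v'}\notin Z(v)\qquad\text{for all }v'\ne v. \tag{11}
$$
Indeed, draw the offsets independently and uniformly from $n_0$-element subsets of their intervals. The set $Z(v)$ does not depend on $s_{v'}$, so each pair violates (11) with probability at most $N/n_0$. For large $n_0$, a union bound gives a suitable choice.

Put $Z^+(v)=Z(v)\cup\{y_v\}$.

**Step 2: A region with no shared observation.** Apply Lemma 4 to
$$
\Lambda(v)=\{x_*-z:\ z\in Z(v),\ |x_*-z-v|\le R/2\}.
$$
Let $S$ be the vertex set of the resulting simplex. Fix $u\in S$, and put $y=x_*-u$ and $\bar z=x_*+(m/b)u$.

The offsets of the vertices in $S$ differ from one another, and from zero, by at least $3\eta/4$. So the points $y_v$, $v\in S$, are distinct. Likewise, the points $z_v$, $v\in S$, and $\bar z$ are pairwise at least $\eta/2$ apart.

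We claim that
$$
|z-y|\le R/4\quad\Longrightarrow\quad z\notin Z^+(v)\text{ for some }v\in S. \tag{12}
$$
If $z=y_{v'}$ for some $v'\in S$, any other vertex of $S$ works, by (11). Otherwise, a violation of (12) would put $z$ in every $Z(v)$, $v\in S$. Since $|x_*-z-v|\le R/4+\delta\le R/2$, the point $x_*-z$ would then lie in every $\Lambda(v)$. This contradicts the choice of $S$.

**Step 3: Agent 1 alone can produce every output $o(v)$, $v\in S$.** Let $\chi$ be a fixed smooth function that equals one near the origin and is supported in the ball of radius $1/4$. Define
$$
U_{\mathcal A}(x)=U^{(I/b)u}(x)+\frac Ib\sum_{v\in S}\chi\Big(\frac{x-z_v}\eta\Big)\,(v-u)\cdot(x-z_v).
$$
The second term vanishes near $0$. Its norm is at most $\delta$ times a constant depending only on $\eta$ and $N$. Hence $U_{\mathcal A}\in\mathcal D$ for small $\delta$. By the separation in Step 2,
$$
\nabla U_{\mathcal A}(z_v)=\lambda_v\quad(v\in S),\qquad\nabla U_{\mathcal A}(\bar z)=\lambda_*+u. \tag{13}
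$$

Let $Z=\bigcup_{v\in S}Z^+(v)$, so that $|Z|\le(N+1)^2$. Call a function $\varphi$ *flat* if $U_*+\varphi\in\mathcal D$ and $\varphi$ is constant near each point of $Z$. For flat $\varphi$, assign

- the utility $U_{\mathcal A}$ to the agents in $\mathcal A\setminus\{1\}$,
- the utility $U_*+\varphi$ to the agents in $\mathcal T$, and
- the utility $U_*$ to the agents in $\mathcal J\setminus\mathcal T$.

Let $H[\varphi]$ be the resulting value of the quantity in Lemma 3. We claim that, for flat $\varphi$ and $\varphi'$,
$$
\varphi=\varphi'\text{ near }Z^+(v)\text{ for some }v\in S\quad\Longrightarrow\quad H[\varphi]=H[\varphi']. \tag{14}
$$

By Lemma 3, we may evaluate both sides with agent 1 holding the utility $U^{\theta_v}$. By (10), (13) and flatness, both profiles have the output $o(v)$, so the same probes are sent.

Whether a point maximizes the concave function $U-\tau$ depends on $U$ only through its gradient at that point. The probes sent to $\mathcal T$ therefore land where they did for $U_*$, namely in $Z(v)$. The two profiles thus give identical replies, including the values of the allocated bundles. Both $h_1$ and $\sum_{j\ne1}U_j(x_j)$ coincide, which proves (14).

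**Step 4: Raising utility without changing $H$.** Split $[R/8,R/4]$ into $(N+1)^2+1$ equal intervals. One of them contains none of the distances $|z-y|$, $z\in Z$, in its interior.

Let $\psi$ be smooth and radial about $y$. Let it fall from a constant $c$ to zero within the middle third of that interval, and be constant on either side. We can fix $c>0$, depending only on $N$, so that $\|\psi\|\le1/200$. Then $\psi$ is flat, and it equals $c$ near $y$.

For each $z\in Z$ with $\psi(z)=c$, choose a smooth $\psi_z$ that equals $c$ near $z$ and vanishes near $0$ and near the other points of $Z$. Put $\psi_0=\psi-\sum_z\psi_z$, which vanishes near all of $Z$. By (12), each piece $\psi_0$ or $\psi_z$ vanishes near $Z^+(v)$ for some $v\in S$.

The pieces may have large norms, so we add them in small portions. Starting from $\varphi=0$, add each piece divided by $n$ in turn, and repeat this cycle $n$ times. Every partial sum vanishes at $0$, is constant near each point of $Z$, and has norm at most
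$$
\|\psi\|+\frac1n\Big(\|\psi_0\|+\sum_z\|\psi_z\|\Big).
$$
For large $n$, every partial sum is therefore flat. By (14), no addition changes $H$. Hence $H[\psi]=H[0]$.

**Step 5: The two profiles.** Give agent 1 the utility $U_{\mathcal A}$ as well. Let $U$ and $U'$ be the profiles with $\varphi=0$ and $\varphi=\psi$.

By (13), and because $\psi$ is constant near $y$, both profiles have the same output. The price is $\lambda_*+u$, the members of $\mathcal A$ receive $\bar z$, and the members of $\mathcal J$ receive $y$. In passing from $U$ to $U'$, the sum $\sum_{j\ne1}U_j(x_j^o)$ rises by $c|\mathcal T|$ while $H$ is unchanged. Therefore $h_1$ falls by $c|\mathcal T|$. ∎

## References

[1] M. Zhang and D. Vasal, "Mechanism design for large scale network utility maximization," arXiv:2003.04263, 2020.

[2] F. Kelly, A. Maulloo, and D. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, 1998.

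[3] W. Vickrey, "Counterspeculation, auctions, and competitive sealed tenders," *J. Finance*, 1961.

[4] E. Clarke, "Multipart pricing of public goods," *Public Choice*, 1971.

[5] T. Groves, "Incentives in teams," *Econometrica*, 1973.

[6] D. J. Roberts and A. Postlewaite, "The incentives for price-taking behavior in large exchange economies," *Econometrica*, 1976.

[7] E. Azevedo and E. Budish, "Strategy-proofness in the large," *Rev. Econ. Stud.*, 2019.

[8] D. Thirumulanathan, H. Vinay, S. Bhashyam, and R. Sundaresan, "Almost budget balanced mechanisms with scalar bids for allocation of a divisible good," arXiv:1610.06734.

[9] H. Ge and R. Berry, "Quantized VCG mechanisms for polymatroid environments," arXiv:1904.11663.

[10] M. Bailey, "The demand revealing process: To distribute the surplus," *Public Choice*, 1997.

[11] R. Cavallo, "Optimal decision-making with minimal waste: Strategyproof redistribution of VCG payments," *AAMAS*, 2006.

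[12] D. Parkes and J. Shneidman, "Distributed implementations of Vickrey–Clarke–Groves mechanisms," *AAMAS*, 2004.

[13] T. Tanaka, F. Farokhi, and C. Langbort, "Faithful implementations of distributed algorithms and control laws," arXiv:1309.4372.

[14] L. Ausubel, "An efficient dynamic auction for heterogeneous commodities," *Amer. Econ. Rev.*, 2006.

[15] D. Xie, X. Wang, Y. Tang, and J. Song, "Harnessing individual motivation for collective efficiency: A mechanism-driven distributed optimization method," arXiv:2605.23864.

[16] M. Babaioff, R. Kleinberg, and A. Slivkins, "Truthful mechanisms with implicit payment computation," *J. ACM*, 2015.

[17] C. Wilkens and B. Sivan, "Single-call mechanisms," *ACM Trans. Econ. Comput.*, 2015.

[18] R. Fadel and I. Segal, "The communication cost of selfishness," *J. Econ. Theory*, 2009.

[19] M. Babaioff, L. Blumrosen, M. Naor, and M. Schapira, "Informational overhead of incentive compatibility," *ACM EC*, 2008.

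[20] A. Goldberg and J. Hartline, "Competitiveness via consensus," *SODA*, 2003.

[21] P. Ostrand, "Dimension of metric spaces and Hilbert's problem 13," *Bull. Amer. Math. Soc.*, 1965.

[22] P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran, "List and certificate complexities in replicable learning," arXiv:2304.02240.

[23] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[24] B. Holmström, "Groves' scheme on restricted domains," *Econometrica*, 1979.

[25] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econ.*, 1987.
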